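\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\rk}{rk}

\title{Redundant Steps and the Gaussian Cutoff Profile\\ of the Transvection Walk over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secret key of a transvection-based trapdoored matrix is a list of $T$ random elementary transvections in $\SL_n(\F_q)$. We ask how many of these steps are redundant. Two steps at the same matrix position can be merged when every step between them commutes with them; let $\ell_T$ be the length after all such merges. We show that almost nothing else is redundant. Over any field, with high probability, the map from coefficients to endpoint has Jacobian rank $\min\{\ell_T,n^2-1\}$ at all times, up to an additive $\operatorname{polylog}(n)$.

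For $q\ge(5000n)^{6n^2}$ we draw two conclusions. First, for $T\le n^2$, the merged key is typically within $\operatorname{polylog}(n)$ steps of the shortest factorization of the endpoint into elementary transvections. Second, conditioned on a typical sequence of positions, the walk mixes within $\operatorname{polylog}(n)$ steps of the time when $\ell_T$ reaches $n^2-1$. Over these fields the walk therefore has cutoff at $n^2+n/2$, with window $\sqrt{n/2}$ and a Gaussian profile. The previous bounds, due to Braverman, Jain, and Newman, were $n^2-O(1)$ and $(8\log2+o(1))n^2$.
\end{abstract}

\section{Introduction}

Can a random product of elementary matrices be written more briefly? The question arises for \emph{trapdoored matrices}, which should look uniform and yet be cheap to apply for the holder of a key~\cite{BN,VZ}. In a candidate due to Sotiraki~\cite{Sot}, the key is a list of $T$ random elementary transvections and the public matrix is their product. A redundant step costs the key holder time without adding entropy to the public matrix.

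\paragraph{The transvection walk.}
A \emph{position} is a pair $f=(i,j)$ of distinct indices in $[n]$. Put $x_f(a)=I_n+aE_f$, where $E_f$ is the matrix unit. The walk is
\[
X_T=x_{f_1}(a_1)\cdots x_{f_T}(a_T),
\]
with independent uniform positions $f_t$ and coefficients $a_t\in\F_q$. This is the transpose of the walk studied by Braverman, Jain, and Newman~\cite{BJN}. Following them, we call $\sigma=(f_1,f_2,\dots)$ the \emph{skeleton}. Its first $T$ steps $\sigma_T$ define the \emph{coefficient map} $\A^T\to\SL_n$, $(a_t)\mapsto X_T$. We write $\rk(\sigma_T)$ for the generic rank of its differential.

The mixing proofs in~\cite{BJN} invert this map after setting many coefficients to zero. This shows that the remaining steps suffice, but it does not say whether the others contribute. We therefore ask:
\begin{center}
\emph{How many steps of a random skeleton are redundant, and which ones?}
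\end{center}

\subsection{Merges and mixing}

Some redundancy is visible. The positions $(k,i)$ and $(j,l)$ \emph{block} $(i,j)$, and transvections at all other positions commute with $x_{ij}(a)$. Two consecutive occurrences of a position form a \emph{mergeable pair} if no step between them blocks it. They can be replaced by one step whose coefficient is the sum of theirs. Let $R_T$ count the mergeable pairs in $\sigma_T$, and put
\[
\ell_T=T-R_T,\qquad \tau=\min\{T:\ell_T=n^2-1\}.
\]
Then $X_T$ is a product of $\ell_T$ elementary transvections, and $\rk(\sigma_T)\le\ell_T$. Other redundancies exist: the skeleton $(1,2),(2,3),(1,2),(2,3)$ has rank three and no mergeable pair. A priori there could also be many dependencies involving a large part of the skeleton, particularly when $T$ is near $\dim\SL_n$.

Let $d(T)$ be the total variation distance of $X_T$ from the uniform law on $\SL_n(\F_q)$, and let $d^\sigma(T)$ be that distance conditioned on $\sigma$. Neither changes if the walk starts at another matrix. All logarithms are natural.

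\paragraph{Earlier work.}
The binary walk goes back to Diaconis and Saloff-Coste~\cite{DSC}. Ben-Hamou~\cite{BH} proved that it mixes in $O(n^2\log n)$ steps, and Pillai and Smith~\cite{PS} treated its column marginals. The closest work to ours is~\cite{BJN}. For
\[
q\ge Q_{\rm all}(n):=(5000n)^{6n^2},
\]
it places the full mixing time between $n^2-O(1)$ and $(8\log2+o(1))n^2$, and conjectures cutoff with leading constant one.

Dimension counts also give the linear growth of exact complexity for random quantum circuits~\cite{HFK,Li}; see also~\cite{BB}. The bounds for random circuits lose a multiplicative factor, whereas we need a small additive error. Our mixing statement is analogous to the hitting-time theorem of Jain and Sawhney for random transpositions~\cite{JS}.

\subsection{Our results}

Below, $C$ is an absolute constant, $n\to\infty$, and error terms are uniform over the permitted fields. The first result says that merges account for almost all loss of rank until the group is filled.

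\begin{theorem}[Rank of the coefficient map]\label{thm:rank}
Fix any field. With probability $1-o(1)$ over the skeleton, for all $T$,
\[
0\le\min\{\ell_T,n^2-1\}-\rk(\sigma_T)\le\log^Cn.
\]
\end{theorem}

\begin{corollary}[Shorter keys and equivalent keys]\label{cor:keys}
Let $q\ge Q_{\rm all}(n)$ and $1\le T\le n^2$. With probability $1-o(1)$:
\begin{enumerate}[label=(\roman*),nosep]
\item the least number of elementary transvections with product $X_T$ lies in $[\ell_T-\log^Cn,\ \ell_T]$;
\item the number of coefficient vectors giving $X_T$ on the skeleton $\sigma_T$ lies in $[q^{R_T},\ q^{R_T+\log^Cn}]$.
\end{enumerate}
\end{corollary}

Full rank alone does not give mixing, as the map $a\mapsto a^2$ shows. We prove that polylogarithmically many further steps are enough.

\begin{theorem}[Hitting-time mixing and the cutoff profile]\label{thm:main}
Let $q\ge Q_{\rm all}(n)$. With probability $1-o(1)$ over the skeleton,
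\[
d^\sigma(T)\ge1-\frac1n\quad\text{for all }T<\tau,\qquad
d^\sigma(T)\le\frac1n\quad\text{for all }T\ge\tau+\log^Cn.
\]
Moreover, for each fixed $x\in\mathbb R$,
\[
d\left(\left\lfloor n^2+\frac n2+x\sqrt{\frac n2}\right\rfloor\right)\longrightarrow1-\Phi(x),
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

In particular, the cutoff and leading-constant conjectures of~\cite{BJN} hold for the full matrix over these fields. Both the term $n/2$ and the Gaussian profile come from the number of merges.

\subsection{A short overview of the proofs}

\paragraph{Step 1: Few steps take part in dependencies.}
Each step contributes a tangent vector in $\mathfrak{sl}_n$. We show that a step inserted at a random time and position has probability at most $\operatorname{polylog}(n)/n$ of contributing a vector in a given proper subspace. Resampling then shows that, unless the tangent vectors span, all their dependencies are confined to a sparse set of steps together with a set that has few repeated positions.

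\paragraph{Step 2: Such sets have almost no dependencies beyond merges.}
To first order, the difference between two vectors at the same position has components at many unused positions. We match the repetitions to unused positions in a way that isolates one monomial of a Jacobian minor. Steps 1 and 2 occupy Section~\ref{sec:rank}.

\paragraph{Step 3: The generic fibre is irreducible.}
Otherwise the coefficient map factors through a nontrivial finite cover of $\SL_n$. If the first $k$ steps can be removed without losing rank, they act on this cover. So do about $5k/4$ new commutators. These supply enough extra rank to remove $1.1k$ steps from the other end. After $O(\log n)$ rounds every elementary transvection acts on the cover, which forces it to be trivial (Section~\ref{sec:fibre}). The point count of~\cite{BJN} then gives mixing (Section~\ref{sec:mixing}).

\subsection{Open questions}
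We do not know whether the error in Theorem~\ref{thm:rank} is bounded in probability, or how far the field bound in Theorem~\ref{thm:main} can be lowered. Our results are information-theoretic and do not address the pseudorandomness of short walks.

\section{Basic results}\label{sec:basic}

Throughout, $n$ is large and implied constants do not depend on the field. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We intersect polynomially many such events without comment. A \emph{line} is a row or a column of the array of positions.

\paragraph{Tangent vectors.}
Regard the coefficients as indeterminates and put $v(f,t)=X_tE_fX_t^{-1}$. Since $(\partial X_T/\partial a_t)X_T^{-1}=v(f_t,t)$, the number $\rk(\sigma_T)$ is the rank of the vectors $v(f_t,t)$ over the rational function field. Specializing indeterminates cannot increase a rank. The \emph{nullity} of a family of vectors is its size minus its rank. Direct multiplication gives
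\begin{equation}\label{eq:jump}
v((i,j),t)-v((i,j),t-1)=
\begin{cases}
a_t\,v((k,j),t),&f_t=(k,i),\ k\ne j,\\
-a_t\,v((i,l),t),&f_t=(j,l),\ l\ne i,\\
0,&f_t\text{ does not block }(i,j).
\end{cases}
\end{equation}
Reversing $\sigma_T$ preserves its law and $\ell_T$. It also preserves the rank, as one sees by inverting $X_T$.

\begin{lemma}[Counting merges]\label{lem:merges}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Given the past, each step increases $\ell_T$ with probability at least $1/2$. Hence $\sum_T\Pr[\ell_T=N]\le2$ for every $N$.
\item $\E R_T\le T/(2n-2)$. W.o.p., $R_T$ grows by at most $10\log^3n$ during any $3n\log n$ consecutive steps among the first $2n^2$.
\item If $T=n^2+O(n)$, then $(R_T-n/2)/\sqrt{n/2}$ converges in law to a standard normal.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a position \emph{open} if appending it would create a mergeable pair. The positions $(i,j)$ and $(j,i)$ are never both open, which proves~(i).

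A position has $2n-3$ blocking positions. Looking backwards from a step, the first step that equals or blocks it is equal to it with probability $1/(2n-2)$. This gives the bound on $\E R_T$. Put $u=\lceil n\log^2n\rceil$. W.o.p., up to time $2n^2$, every $u$ consecutive steps meet every line, so every open position has occurred in the last $u$ steps. Let $Y_t\le u$ count the open positions at time $t$ that have occurred in the last $u$ steps, and let $R'_T$ count the steps that land on such positions. Then $R'_T=R_T$ w.o.p., and each step increases $R'$ with conditional probability at most $u/(n(n-1))$. Chernoff's bound completes~(ii).

For~(iii), the compensator $\Lambda=\sum_{t<T}Y_t/(n(n-1))$ of $R'_T$ has mean $n/2+O(\log^2n)$. Resampling one step changes at most $u$ of the $Y_t$. Each change is at most two plus the number of steps within distance $u$ that share an index with the old or the new position. This bound has second moment $O(\log^4n)$. The Efron--Stein inequality gives
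\[
\operatorname{Var}\Lambda=O\bigl(T(u/n^2)^2\log^4n\bigr)=O(\log^8n).
\]
The martingale $R'_T-\Lambda$ has increments bounded by one and predictable variation $(1+o(1))\Lambda$. The martingale central limit theorem now gives~(iii).
\end{proof}

\section{The rank of a random skeleton}\label{sec:rank}

Section~\ref{sec:fibre} needs a version of Theorem~\ref{thm:rank} that allows some extra steps at the start. Put
\[
\lambda=\log^5n,\qquad w=\lceil4n\log n\rceil.
\]
An \emph{extra set} is a set $\mc E$ of positions, given as a function of the first $w$ steps, that avoids the positions of those steps and has at most $\lambda$ elements in each line. Let $\rk(\sigma_T;\mc E)$ be the rank of the vectors $v(f_t,t)$ together with the $E_f$, $f\in\mc E$. Prepending the positions of $\mc E$ to $\sigma_T$ gives a skeleton of at least this rank.

A \emph{knot} is a set of at most seven steps, within $100n\lambda$ consecutive steps, whose positions form a connected undirected multigraph with more edges than vertices. A skeleton is \emph{tame} if it has at most $\lambda^7$ knots. The expected number of knots with $e$ edges in $\sigma_{2n^2}$ is
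\[
O\bigl(n^2(n\lambda)^{e-1}n^{e-1}n^{-2e}\bigr)=O(\lambda^{e-1}).
\]
Thus $\sigma_{2n^2}$ is tame with probability $1-O(1/\lambda)$. Tameness passes to prefixes and to reversals.

\begin{proposition}[Rank with extra steps]\label{prop:core}
There is an integer $\Delta=\lambda^{O(1)}$ such that, for every field, every extra set $\mc E$, and every integer $N$,
\[
\sum_{n^2/2\le T\le2n^2}\Pr\Bigl[\sigma_T\text{ is tame},\ \ell_T=N,\ \rk(\sigma_T;\mc E)<\min\{n^2-1,\ N+|\mc E|-\Delta\}\Bigr]=O(1/\lambda).
\]
\end{proposition}

\subsection{Marks, links, and moves}

Fix $T\in[n^2/2-1,2n^2]$. Generate $\sigma_T$ by giving $T$ independent positions independent uniform times in $[0,1]$ and sorting. In the rest of this section, $X_t$ and $v(f,t)$ refer to the product up to and including time $t$. Put
\[
g=1/\lfloor n/\lambda\rfloor,\qquad\eta=\lambda^{-2},
\]
and divide $(0,1]$ into half-open \emph{cells} of length $g$.

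A position is \emph{eligible} if it occurs and all its occurrences lie in one cell. Declare each eligible position \emph{active} independently with probability $1/2$. Steps at active positions are also called active.

A \emph{short pair} consists of two consecutive occurrences of a position at most $2g$ apart. Its \emph{blockers} are the steps between them that block this position. We define three kinds of \emph{marks}, each with a position $f$, a time $t$, and the vector $v(f,t)$.
\begin{itemize}[nosep]
\item Each step is a mark, unless it is the earlier member of a short pair.
\item Suppose a short pair at $(i,j)$ has no blocker at $(j,i)$. Each of its blockers at $(k,i)$ or $(j,l)$ gives a \emph{virtual} mark at $(k,j)$ or $(i,l)$, respectively, at the time of that blocker.
\item Each $f\in\mc E$ gives an \emph{extra} mark at time zero.
\end{itemize}
A position with no mark is \emph{vacant}. No step occurs at a vacant position.

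Two consecutive marks at one position, with times $s\le t$, form a \emph{link}. The link is \emph{narrow} if $t-s<\eta$ and \emph{wide} otherwise. If it lies at $(i,j)$, a step during $(s,t]$ at $(k,i)$, $k\ne j$, \emph{moves} it to $(k,j)$. Likewise a step at $(j,l)$, $l\ne i$, moves it to $(i,l)$. The \emph{window} of the link is $(s,\min\{t,s+10g\}]$. Its \emph{list} consists of the positions to which steps in its window move it.

Finally, a step is \emph{special} if it lies in the first cell, lies at a position with a short pair, or is a blocker of a short pair. A position is special if it carries a special step, a virtual mark, or an extra mark. Other positions are \emph{ordinary}.

\paragraph{Poissonization.}
To prove that an event holds w.o.p., we may let the positions carry independent Poisson processes of rate $\mu=T/(n(n-1))\in[1/3,3]$. Indeed, their total count equals $T$ with probability $\Omega(1/n)$. The definitions are symmetric in rows and columns, so we argue only for columns.

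\begin{lemma}[Local counts]\label{lem:counts}
The following hold w.o.p.
\begin{enumerate}[label=(\alph*),nosep]
\item Each position has at most $\lambda$ steps. Each cell has between $w$ and $3n\lambda$ steps, of which $\Theta(\lambda)$ lie in each line.
\item Each line contains, and each cell meets, at most $\lambda^{O(1)}$ short pairs. Each line contains at most $\lambda^{O(1)}$ special steps and virtual marks.
\item Each line contains $O(\eta n)$ narrow links.
\item Active steps move each wide link to $\Omega(\eta n)$ vacant positions in its column, and to $\Omega(\eta n)$ in its row.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) follows from Poisson tails. A position has a short pair with probability $O(g)$, and one meeting a given cell with probability $O(g^2)$. Independence gives the first assertion of~(b).

A step at $(h,j)$ can block only short pairs in row $j$ or column $h$. The pairs in row $j$ have $\lambda^{O(1)}$ blockers in total. Given the other columns, the number of steps in column $j$ that block pairs of the second kind is Poisson with mean at most $n\lambda^{O(1)}g=\lambda^{O(1)}$. This bounds the blockers, and hence the special steps, in column $j$. A virtual mark shares one of its lines with its short pair and the other with its blocker. Each pair has $O(\lambda)$ blockers and each step blocks $\lambda^{O(1)}$ pairs, so~(b) follows.

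At each position, the expected number of pairs of steps within time $\eta$ is $O(\eta)$. Hoeffding's inequality, after truncation using~(a), gives~(c); special positions add only $\lambda^{O(1)}$ links to a line.

For~(d), fix $(i,j)$ and an interval of cells of length at least $\eta/2$. Independently for $k\ne i,j$, with probability $\Omega(\eta)$, there is no step at $(k,j)$ and there is an active step at $(k,i)$ in the interval. Apply Chernoff's bound and discard the special positions $(k,j)$.
\end{proof}

A vacant position is \emph{private} to a link if an active step in its window moves it there, and the position is on the list of no other narrow link. A link is \emph{good} if it has at least $c\lambda$ private positions in its column and at least $c\lambda$ in its row, for a small absolute $c>0$.

\begin{lemma}[Private positions]\label{lem:private}
W.o.p., if $\sigma_T$ is tame, all but $\lambda^{O(1)}$ links are good.
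\end{lemma}
\begin{proof}
In the Poisson model, condition on the set of special steps, assuming the bounds of Lemma~\ref{lem:counts} for it. This determines the virtual and extra marks. The positions remain independent. At an ordinary position, the process is conditioned to have no short pair, and no step in the first cell or between the members of a short pair that it would block. These excluded times have measure $\lambda^{O(1)}/n$, so the conditioning event has probability $1-o(1)$.

\emph{Lists cover little of each line.}
Fix $j$ and also reveal all columns other than $j$. An entry in column $j$ on the list of a narrow link arises in one of two ways: a link at some $(h,j)$ is moved by a step in column $h$, or a link in column $h$ is moved by a step at $(h,j)$. Charge the entry to $(h,j)$. The charges to different positions are independent. By Lemma~\ref{lem:counts}, we may truncate each at $\lambda^{O(1)}$. At an ordinary position the expected charge is
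\[
O(\eta)\cdot O(\lambda)+O(\eta n)\cdot O(g)=O(1/\lambda).
\]
The column has only $\lambda^{O(1)}$ special positions. Hoeffding's inequality shows that w.o.p. the lists of narrow links cover $O(n/\lambda)$ positions in each line.

\emph{A clean cell supplies private positions.}
A cell is \emph{clean} for $(i,j)$ if it is not the first cell and meets no short pair in row $i$ or column $j$. Fix such a cell. This time reveal the special steps and all columns other than $i$. Consider the indices $k\ne i,j$ satisfying these conditions:
\begin{itemize}[nosep]
\item $(k,j)$ is vacant, $(k,i)$ is ordinary, and no short pair in column $k$ meets the cell;
\item $(k,j)$ is not put on a list by a narrow link and a step that both lie outside column $i$.
\end{itemize}
These indices are determined by what has been revealed. W.o.p. column $j$ has $\Omega(n)$ vacant positions, so there are $\Omega(n)$ such indices. Independently for each, with probability $\Omega(g)$, position $(k,i)$ has exactly one step, and this step is active and lies in the cell. W.o.p. this happens for $\Omega(\lambda)$ indices. For each of them there is no link at $(k,i)$, and the step moves at most one link at $(i,j)$. Thus $(k,j)$ is private to any link at $(i,j)$ whose window contains the cell. Consequently, w.o.p. every link whose window contains a clean cell is good.

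\emph{Almost all windows contain a clean cell.}
Consider a link at $(i,j)$, with times $s\le t$, whose window contains none. Suppose first that $s>g$. There are three cases.
\begin{itemize}[nosep]
\item If $t-s\ge10g$, the window contains nine cells. Each short pair meets at most three, so at least two short pairs in row $i$ or column $j$ meet the window. They form a knot together with the one or three steps defining the first mark.
\item If $t-s<10g$ and a mark is virtual, the steps defining the two marks form a knot.
\item If $t-s<10g$ and both marks are steps, then $t-s>2g$ and the window contains a cell. The two steps form a knot with a short pair that makes this cell unclean.
\end{itemize}
In each case the knot contains the steps defining the first mark, so it accounts for $O(1)$ links. Tameness bounds the number of these links.

Now suppose $s\le g$. Only $\lambda^{O(1)}$ such links share a line with a short pair meeting the first two cells. For any other link the second cell is clean, so $t<2g$. The link then contains one of the $\lambda^{O(1)}$ virtual marks before time $2g$, or joins an extra mark to one of the first $6n\lambda$ steps. The first $w$ steps avoid $\mc E$, and each later step lands in $\mc E$ independently with probability $O(\lambda/n)$. W.o.p. this leaves $O(\lambda^2)$ further links.
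\end{proof}

\subsection{Families with few links}

The next lemma is deterministic, so the set $\mc Y$ may depend on the skeleton in any way.

\begin{lemma}[Few links give small nullity]\label{lem:sparse}
Suppose that $\sigma_T$ is tame and that the conclusions of Lemmas~\ref{lem:counts} and~\ref{lem:private} hold. Let $\mc Y$ be a set of positions carrying $m\le n\lambda^{O(1)}$ links in total. Keep the active coefficients indeterminate and set the others to zero. Then the vectors of the marks at positions in $\mc Y$ have nullity at most $\lambda^{O(1)}$.
\end{lemma}
\begin{proof}
\emph{Reduction to a matching.}
At each position $f$, keep the vector of the first mark and replace the others by the differences across links. The first vector has constant term $E_f$, and the differences have constant term zero. Substitute $a\mapsto\varepsilon a$, divide the differences by $\varepsilon$, and set $\varepsilon=0$. The nullity is then at most $m-\operatorname{rank}M$, where
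\[
M=\sum_{r\text{ active}}a_rM_r
\]
has rows indexed by our links and columns indexed by vacant positions. By~\eqref{eq:jump}, $M_r$ has entry $\pm1$ when $r$ moves the link to the position, and zero otherwise. (A step at $(j,i)$ contributes only diagonal first-order terms to a link at $(i,j)$.)

A step at $(k,i)$ moves at most one link at each position. It moves links from row $i$ to row $k$ and from column $k$ to column $i$, and its own position is not vacant. So $M_r$ has at most one nonzero entry in each row and column.

Process the active steps in some order. When processing $r$, match \emph{every} unmatched link that $r$ moves to an unmatched vacant position. The matched links and positions index a nonzero minor of $M$. Indeed, the top coefficient of this minor in the first variable is, up to sign, the minor left after deleting the pairs matched first; now induct. It suffices to discard $\lambda^{O(1)}$ links and find an order that matches all the others.

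\emph{Reserving indices.}
Let $b=\lambda^{O(1)}$ bound the number of marks at a position. Choose $\Gamma=\lambda^{O(1)}$ with $\Gamma\ge\lambda^3\max\{b,m/n\}$, and put $\alpha=\Gamma^{-3}$ and $\beta=\Gamma^{-2}$. We claim that there are disjoint $A,B\subseteq[n]$, with $|A|\le2\alpha n$ and union $Q$, such that:
\begin{enumerate}[label=(\arabic*),nosep]
\item none of our links lies in $Q\times Q$;
\item in its row and in its column, each wide link has $\Omega(\eta\alpha n)$ vacant destinations under active steps with new index in $A$, and $\Omega(\eta\beta n)$ with new index in $B$;
\item in its row and in its column, each good link has a private position with new index outside $Q$.
\end{enumerate}
Place each index independently in $A$ with probability $\alpha$ and in $B$ with probability $\beta$. The size bound, (2), and~(3) hold w.o.p. With probability at least $1/2$, at most $8\beta^2m=o(\eta\alpha n)$ of our links lie in $Q\times Q$. Removing their indices gives~(1) and preserves the other properties.

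Call a line \emph{heavy} if it contains more than $\alpha n/\lambda^3$ of our links. There are $\lambda^{O(1)}$ heavy lines. Discard the links whose row and column are both heavy, and the links that are not good. Process the active steps in three stages, in time order within each:
\begin{enumerate}[label=\Roman*.,nosep]
\item steps with one index in $A$ and the other in $B$;
\item the other steps with an index in $A$;
\item all remaining steps.
\end{enumerate}

\emph{Wide links.}
Consider a wide link at $(i,j)$ with $i\in A$, so that $j\notin Q$. Stage~I moves it to $\Omega(\eta\beta n)$ vacant positions in $B\times\{j\}$. During this stage, only links in $A\times\{j\}$ can take those positions. There are at most $2\alpha nb=o(\eta\beta n)$ such links, so ours is matched in stage~I. The case $j\in A$ is symmetric.

Next consider a wide link at $(i,j)$ with $i,j\notin A$, and assume by symmetry that column $j$ is not heavy. Stages~I and~II move it to $\Omega(\eta\alpha n)$ vacant positions in $A\times\{j\}$. In these stages, a link entering $A\times\{j\}$ from another column would have to lie in $A\times A$, contrary to~(1). Column $j$ has $o(\eta\alpha n)$ links, so ours is matched by the end of stage~II. In both cases the matched position has an index in $Q$.

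\emph{Narrow links.}
Put $\mc Z=([n]\setminus Q)^2$. No wide link is matched into $\mc Z$. By~(1) and~(3), each narrow link has a private position in $\mc Z$. Designate an active step in its window that moves it there. All active steps that move a given link into $\mc Z$ belong to one stage: stage~II if the link has an index in $A$, and stage~III otherwise.

We claim that no narrow link is matched to a position of $\mc Z$ outside its list. At a first violation, the step used would come after the link's window, so its designated step would have been processed earlier. At that moment its private position was free, and the link would have been matched. This proves the claim. No link can therefore take the chosen private position of another, and all narrow links are matched.
\end{proof}

\subsection{A proper subspace contains few tangent vectors}

The \emph{time-expanded graph} of a skeleton of length $s$ has vertex set $[n]\times\{0,\dots,s\}$. It has all edges $(i,t-1)\to(i,t)$, and the edge $(i,t-1)\to(j,t)$ when $f_t=(i,j)$. The skeleton \emph{routes} if any two subsets of $[n]$ of equal size, placed at times $0$ and $s$, are joined by that many vertex-disjoint paths. We use the following result.

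\begin{lemma}[{\cite[Appendix~D]{BJN}}]\label{lem:route}
There are absolute $c_0,C_0>0$ such that, for $n\ge4$, a random skeleton of length $s\ge C_0n\log^2n$ routes with probability at least $1-e^{-c_0s/n}$.
\end{lemma}

Given disjoint paths, give the $t$-th step coefficient $z^{2^t}$ if a path uses it, and zero otherwise. If one path runs from $j$ to $l$, then the product $Y$ satisfies
\begin{equation}\label{eq:paths}
Ye_l=z^{N_l}\bigl(e_j+O(1/z)\bigr)\qquad\text{for some }N_l\ge0.
\end{equation}
Indeed, when a path enters a column at step $t$, the added term dominates the old entries, whose degrees are below $2^t$. By disjointness, that column is unchanged while the path stays there. In particular, every minor of the generic product along a routing skeleton is nonzero. By Jacobi's identity, the same holds for its inverse.

\begin{lemma}[Spanning]\label{lem:span}
Keep the active coefficients indeterminate and set the others to zero. W.o.p., the following holds for every set $\mc P$ of position--time pairs of normalized measure at least $\lambda g$: the vectors $v(f,t)$, $(f,t)\in\mc P$, span $\mathfrak{sl}_n$.
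\end{lemma}
\begin{proof}
\emph{Active steps route.}
Fix a cell in the Poisson model. The steps of a position in this cell are active with probability at least $e^{-3}/2$, whatever those steps are. On nonempty configurations in a cell, the density of a Poisson process of rate $c_1\mu$ relative to one of rate $\mu$ is at most $2c_1$ for $c_1\le1$. Taking $c_1=e^{-3}/4$, we can couple the active steps to contain independent Poisson processes of rate $c_1\mu$. Lemma~\ref{lem:route} and Markov's inequality now give the following w.o.p. In every cell the active steps route. Moreover, for at least $63/64$ of the partitions $[n]=U\sqcup V$, the active steps inside $U$ route on $U$ and those inside $V$ route on $V$.

\emph{Two cells.}
Let $Y_1,Y_2$ be the generic products of the active steps in two cells. Let $L\ni I_n$ be a space of matrices of dimension $D+1$, defined over a field not involving these coefficients. Let $P$ be a set of at least $8n$ positions. We claim that the map
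\begin{equation}\label{eq:twocells}
L\ni\xi\longmapsto\bigl((Y_1Y_2)^{-1}\xi\,Y_1Y_2\bigr)\big|_P
\quad\text{has rank }\ \Omega\!\left(\frac{D|P|}{n^2\log^2n}\right).
\end{equation}

First, the projection of $L'=Y_1^{-1}LY_1$ to the off-diagonal entries has rank at least $D/2$. If this is true of $L$, specialize $Y_1=I_n$. Otherwise $L$ contains a space of diagonal matrices $\xi$ of dimension above $D/2+1$. A step at $(i,j)$ contributes $a(\xi_{ii}-\xi_{jj})E_{ij}$ to the first-order term of $Y_1^{-1}\xi Y_1$. The steps form a connected graph, so this term vanishes only for scalar $\xi$, and the assertion follows. Thus the projection of $L'$ to one of the two strict triangles has rank at least $D/4$.

Next we make a standard torus degeneration. Conjugating $L'$ by a diagonal matrix does not change the rank in~\eqref{eq:twocells}, because it only rescales the output entries and the indeterminates of $Y_2$. Conjugation by $\operatorname{diag}(z^{2^i})$ or its inverse gives the entries in the chosen triangle distinct positive powers of $z$, and all other entries nonpositive powers. Take an echelon basis of $L'$, rescale, and let $z\to\infty$. The rank is at least that of $\xi\mapsto(Y_2^{-1}\xi Y_2)|_P$ on $\operatorname{span}\{E_f:f\in F\}$, for some set $F$ of at least $D/4$ positions.

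Choose $U\sqcup V$ uniformly, and let $F',P'$ be the parts of $F,P$ in $U\times V$. Each position shares no index with at least half of $P$, so $\E[|F'||P'|]\ge|F||P|/32$. We can therefore fix a partition on which the second cell routes and $|F'||P'|\ge|F||P|/64$. Set the coefficients between $U$ and $V$ to zero, so that $Y_2=Y_U\oplus Y_V$. The map now has matrix
\[
\bigl(Y_U^{-1}[k,i]\,Y_V[j,l]\bigr)_{(k,l)\in P',\ (i,j)\in F'}.
\]
Sort the columns of $F'$ by size and compare with the harmonic series. This gives $x$ columns with at least $d$ elements each, where $xd\ge|F'|/(1+\log n)$. Choose $y$ and $e$ likewise for $P'$. Route $\min\{x,y\}$ of the former columns to as many of the latter, and pass to the limit in~\eqref{eq:paths}. The corresponding submatrix becomes block diagonal. Each block is a submatrix of $Y_U^{-1}$ of rank at least $\min\{d,e\}$. The total rank is at least
\[
\min\{x,y\}\min\{d,e\}\ge xyde/n^2,
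\]
which proves~\eqref{eq:twocells}.

\emph{Iteration.}
Let $\theta(t)$ be the density of positions in $\mc P$ at time $t$, replaced by zero when it is below $g$. Averaging over $t_0\in[0,3g)$ gives times $t_s=t_0+3gs\le1$ with $\sum_{s\ge1}\theta(t_s)\ge(\lambda-4)/3$. Each interval $(t_{s-1},t_s]$ contains two cells; set the coefficients outside these cells to zero.

Under the trace pairing, $\xi$ annihilates $v((i,j),t)$ exactly when $(X_t^{-1}\xi X_t)_{ji}=0$. Impose these conditions successively at $t_1,t_2,\dots$, for the positions in $\mc P$. By~\eqref{eq:twocells}, round $s$ multiplies the dimension of the annihilator modulo scalars by at most $1-\Omega(\theta(t_s)/\log^2n)$. The final dimension is at most $n^2\exp(-\Omega(\lambda/\log^2n))<1$.
\end{proof}

\subsection{Completing the rank bound}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Keep the coefficients of active steps and of blockers of short pairs indeterminate, and set the rest to zero. Let $\mc V$ be the family of vectors of the $T$ steps and the extra marks. Its rank is at most $\rk(\sigma_T;\mc E)$. Lemma~\ref{lem:span} remains true with these additional indeterminates.

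\emph{Few plain steps are dependent.}
Call a step \emph{plain} if it is neither active nor special, and \emph{dependent} if its vector lies in the span of the rest of $\mc V$. Let $W$ count the dependent plain steps. Let $\mc A$ be the event that $\ell_T=N$, that $\mc V$ does not span $\mathfrak{sl}_n$, and that Lemma~\ref{lem:counts}(a) holds.

On $\mc A$, deleting a plain step leaves the short pairs, their blockers, the set $\mc E$, and all matrices $X_t$ unchanged. It reduces $\ell_T$ by exactly one. Indeed, by Lemma~\ref{lem:counts}(a), the mergeable pairs both before and after the deletion are the short pairs without blockers. The deletion changes the number of eligible positions by at most one. Hence the probability of the given active set before the deletion is at most twice its probability afterwards.

We now use the exchangeability of the $T$ unsorted steps. The deleted step is uniform and independent of the other $T-1$. If it is dependent, its vector lies in the proper subspace spanned by the remaining family. Lemma~\ref{lem:span}, applied to the other $T-1$ steps, gives
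\[
\E[W\mathbf 1_{\mc A}]\le2T\bigl(\lambda g\Pr[\ell_{T-1}=N-1]+n^{-\omega(1)}\bigr).
\]
Since $T\lambda g=O(n\lambda^2)$, Markov's inequality and Lemma~\ref{lem:merges}(i) yield
\[
\sum_T\Pr[\mc A,\ W>n\lambda^3]=O(1/\lambda).
\]

\emph{Bounding the nullity.}
It remains to consider a tame skeleton for which $W\le n\lambda^3$ and Lemmas~\ref{lem:counts} and~\ref{lem:private} hold. Let $\mc Y$ consist of the active positions, the special positions, and the positions of dependent plain steps. Every linear relation in $\mc V$ is supported on $\mc Y$. An ordinary active position has exactly one mark, so $\mc Y$ carries at most $n\lambda^{O(1)}$ links. By Lemma~\ref{lem:sparse} and specialization, the marks on $\mc Y$ have nullity at most $\lambda^{O(1)}$.

We compare steps with marks. The formal span of the members of $\mc V$ on $\mc Y$ has a basis consisting of those that are marks and of the differences of short pairs. Discard the differences of pairs at $(i,j)$ that have a blocker at $(j,i)$. Each gives a different knot, so there are at most $\lambda^7$. Map the remaining basis into the formal span of the marks on $\mc Y$ as follows. Send a mark to itself, and send a difference to the combination of its virtual marks given by~\eqref{eq:jump}. This map commutes with evaluation in $\mathfrak{sl}_n$. Distinct pairs have disjoint sets of virtual marks, and their blockers have nonzero coefficients. The kernel is therefore spanned by the mergeable pairs.

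It follows that $\mc V$ has nullity at most $R_T+\lambda^{O(1)}$. Its rank is at least $N+|\mc E|-\Delta$ for a suitable $\Delta=\lambda^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:merges}(ii), with probability $1-o(1)$ there is a time $T_0\le2n^2$ with $\ell_{T_0}=n^2-2$. Proposition~\ref{prop:core}, with $\mc E=\varnothing$, gives $\rk(\sigma_{T_0})\ge\ell_{T_0}-\Delta$ with probability $1-o(1)$. A step that completes a mergeable pair repeats a tangent vector, and any other step adds at most one to the rank. Thus $\ell_T-\rk(\sigma_T)$ is nondecreasing, which handles $T\le T_0$. For $T>T_0$, the rank is at least $n^2-2-\Delta$.
\end{proof}

\section{From full rank to irreducible fibres}\label{sec:fibre}

Irreducibility of the generic fibre is known for products of two dominant maps into a simply connected group, in the settings of~\cite{LST,BG}. Splitting our walk into two dominant parts would require about $2n^2$ steps. We also argue through the symmetries of a finite cover, but use only polylogarithmically many spare steps.

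\subsection{Lifting transvections to a cover}

Work over an algebraically closed field $\Bbbk$, and put $G=\SL_n$. Fix a skeleton of \emph{full rank} $n^2-1$. Its coefficient map is dominant and separable, so the algebraic closure $K$ of $\Bbbk(G)$ in $\Bbbk(a)$ is finite and separable over $\Bbbk(G)$. The generic fibre is geometrically integral exactly when $K=\Bbbk(G)$.

Let $\mc O$ be the integral closure of $\Bbbk[G]$ in $K$, and put $Z=\operatorname{Spec}\mc O$. A skeleton \emph{lifts} if its coefficient map factors through the finite map $Z\to G$. Our skeleton lifts, since $\mc O\subseteq\Bbbk[a]$. Every subsequence of a lifting skeleton lifts, by setting coefficients to zero.

A position $f$ is \emph{left-liftable} if some morphism $\A^1\times Z\to Z$ covers $(b,X)\mapsto x_f(b)X$. Prepending such a position to a lifting skeleton gives a lifting skeleton. Define \emph{right-liftable} symmetrically. The next lemma also has a mirror image.

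\begin{lemma}[Liftable positions]\label{lem:lift}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item If $(i,j)$ and $(j,l)$ are left-liftable and $i\ne l$, then so is $(i,l)$.
\item If a skeleton lifts and has full rank, then the position of any step not preceded by a step blocking it is left-liftable.
\item If all positions are left-liftable, then $K=\Bbbk(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(i) follows from $x_{il}(b)=x_{ij}(b)x_{jl}(1)x_{ij}(-b)x_{jl}(-1)$.

For~(ii), call the coefficients $a'$. The lift is dominant, so it embeds $\mc O$ in $\Bbbk[a']$ and $K$ in the algebraic closure $K'$ of $\Bbbk(G)$ in $\Bbbk(a')$. Let $\vartheta_b$ add $b\in\Bbbk$ to the coefficient of the given step. This multiplies the endpoint on the left by $x_f(b)$, where $f$ is the position of the step. Thus $\vartheta_b$ preserves $\Bbbk[G]$ and $K'$, and permutes the finitely many fields between $\Bbbk(G)$ and $K'$. A subgroup of finite index in $(\Bbbk,+)$ therefore preserves $K$, and hence $\mc O$. For $\varphi\in\mc O$, the expression $\vartheta_b\varphi$ is a polynomial in $b$ that lies in $\mc O$ for infinitely many $b$. By interpolation, its coefficients lie in $\mc O$. The resulting homomorphism $\mc O\to\mc O[b]$ is the required morphism.

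In~(iii), every skeleton lifts: start from a point of $Z$ above $I_n$ and prepend steps. Gaussian elimination gives a skeleton whose coefficient map has a rational section. Hence $Z\to G$ has a rational section. Since $Z$ is integral, this map has degree one.
\end{proof}

\subsection{Counting commutators}

Let $k\le3n\log n$. Among steps $k+1,\dots,k+2n$, take those not preceded in this range by a step blocking them, and let $\mc X_k$ be the set of their positions. The \emph{rectangle} of $(i,j)$ is
\[
\bigl(\{i\}\cup\{h:(h,i)\in\mc X_k\}\bigr)\times\bigl(\{j\}\cup\{l:(j,l)\in\mc X_k\}\bigr).
\]
Let $\mc E_k$ consist of the positions that lie in the rectangle of one of the first $k$ steps and do not occur in the first $w$ steps. If some line has more than $\lambda$ of them, take $\mc E_k=\varnothing$ instead. Then $\mc E_k$ is an extra set. By Lemma~\ref{lem:lift}(i), its positions are left-liftable whenever those of $\mc X_k$ and of the first $k$ steps are.

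\begin{lemma}[Commutators outnumber the steps]\label{lem:comm}
There is an integer $k_0=\lambda^{O(1)}$, $k_0\ge20$, such that w.o.p. $|\mc E_k|\ge1.1k$ for all $k_0\le k\le3n\log n$.
\end{lemma}
\begin{proof}
By bounded differences, after $t\le2n$ steps the number of indices not yet used as a first coordinate is w.o.p. $ne^{-t/n}+O(n^{2/3})$. The same holds for second coordinates. Step $k+t+1$ therefore adds a new position to $\mc X_k$ with conditional probability $e^{-2t/n}+o(1)$. Azuma's inequality gives, w.o.p.,
\[
|\mc X_k|=\frac{1-e^{-4}}2\,n+o(n)\ge0.49n.
\]
Also, w.o.p. each line contains at most $\log n$ elements of $\mc X_k$ and at most $\log^2n$ of the first $k$ steps. The rectangles then cover $O(\log^4n)\le\lambda$ positions in each line.

Condition on steps $k+1,\dots,w$. The first $k$ rectangles are independent, have size at most $(1+\log n)^2$, and have expected size
\[
(1+|\mc X_k|/n)^2+o(1)\ge2.2.
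\]
For $k\ge\log^6n$, Hoeffding's inequality makes their sizes sum to at least $2.15k$ w.o.p.

Reveal these rectangles in order. Call one \emph{colliding} if it meets the diagonal, the position of one of the steps $k+1,\dots,w$, or an earlier rectangle. There are at most $n\lambda^{O(1)}$ pairs to avoid, and each belongs to the rectangles of at most $(1+\log n)^2$ positions. A rectangle thus collides with conditional probability at most $\lambda^{O(1)}/n$, and w.o.p. at most $\lambda^{O(1)}$ collide. Removing these and the positions of the first $k$ steps leaves at least $1.15k-\lambda^{O(1)}$ elements of $\mc E_k$.
\end{proof}

\subsection{Alternating between the two ends}

Put $N_*=n^2-1+k_0+\Delta$, and let $T_*$ be the first time with $\ell_{T_*}=N_*$.

\begin{proposition}[Irreducibility]\label{prop:irred}
With probability $1-o(1)$, we have $T_*\le2n^2$, and the coefficient map of $\sigma_{T_*}$ has full rank and a geometrically integral generic fibre.
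\end{proposition}
\begin{proof}
Define $k_{s+1}=\lfloor1.1k_s\rfloor$, stopping at the first $k_S\ge2n\log n$. Then $S=O(\log n)$. Write $\mc E^{(0)}=\varnothing$, and $\mc E^{(s)}=\mc E_{k_{s-1}}$ for $s\ge1$. With probability $1-o(1)$, we have $T_*\le2n^2$ and $\sigma_{2n^2}$ is tame. We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:spare}
\rk(\sigma_{T_*-k_s};\mc E^{(s)})=n^2-1\qquad(0\le s\le S),
\end{equation}
and that the same holds for the reversal of $\sigma_{T_*}$.

Fix $T\in[n^2,2n^2]$. By Lemmas~\ref{lem:merges}(ii) and~\ref{lem:comm}, w.o.p. the event $\ell_T=N_*$ implies
\[
0\le\ell_{T-k_s}-(N_*-k_s)\le10\log^3n,\qquad
\ell_{T-k_s}+|\mc E^{(s)}|-\Delta\ge n^2-1.
\]
Apply Proposition~\ref{prop:core} to each $s$ and each of these values of $\ell_{T-k_s}$. Summed over $T$, the probability that $\sigma_T$ is tame, that $\ell_T=N_*$, and that one of the required ranks is not full is $O(\log^4n/\lambda)=o(1)$. For each fixed $T$, reversal preserves the law, tameness, and $\ell_T$. The same sum therefore bounds the failure probability for the reversal.

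Assume~\eqref{eq:spare} in both directions. The case $s=0$ shows that $\sigma_{T_*}$ has full rank. Form its cover $Z$. We prove by induction on $s$ that the positions of the first $k_s$ steps and of $\mc E_{k_s}$ are left-liftable, together with the mirror statement on the right.

Append to $\sigma_{T_*}$ the set $\mc E^{(s)}$ of its reversal. This set is empty if $s=0$ and right-liftable by induction otherwise, so the resulting skeleton lifts. Delete its first $u$ steps, where $0\le u\le k_s$. The remainder still lifts, and it has full rank by the reversed form of~\eqref{eq:spare}. Apply Lemma~\ref{lem:lift}(ii). The cases $u<k_s$ give the positions of the first $k_s$ steps, and the case $u=k_s$ gives those of $\mc X_{k_s}$. Hence $\mc E_{k_s}$ is left-liftable as well. The mirror argument completes the induction.

With probability $1-o(1)$, the first $2n\log n$ positions form a strongly connected digraph on $[n]$. Lemma~\ref{lem:lift}(i) then makes every position left-liftable, and Lemma~\ref{lem:lift}(iii) finishes the proof.
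\end{proof}

\section{Mixing and key length}\label{sec:mixing}

We use the point count of~\cite[Section~3]{BJN} in the following form.

\begin{proposition}[\cite{BJN}]\label{prop:LW}
Let $F:\A^T\to\SL_n$ be defined over $\F_q$, with entries of degree at most $H$, where $H\ge2$. Suppose that its differential is generically surjective and its generic fibre is geometrically integral. If $0<\varepsilon\le1/4$ and $q\ge256\varepsilon^{-4}H^{13(n^2-1)/3}$, then $F$ sends the uniform law to within $\varepsilon/8$ of uniform in total variation.
\end{proposition}

The statement in~\cite{BJN} assumes a rational section, but its proof uses the section only to obtain the two hypotheses above. From them it proceeds as follows. On the open set $U$ where a nonzero maximal Jacobian minor does not vanish, $F$ is smooth. Hence $U\times_{\SL_n}U$ is geometrically integral of dimension $2T-n^2+1$, and its closure has degree at most $H^{n^2-1}$. The effective Lang--Weil bound~\cite{CM} then controls the collision probability, Schwartz--Zippel controls the mass outside $U$, and Cauchy--Schwarz gives the distance.

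\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
A monomial of degree $h$ in $X_{2n^2}$ requires $h$ steps, in increasing order, whose positions form a directed walk. For $h=6n$, such steps exist with probability at most
\[
\binom{2n^2}{h}n^{1-h}\le n(e/3)^{6n}=o(1).
\]
With probability $1-o(1)$, Propositions~\ref{prop:irred} and~\ref{prop:LW} therefore apply to $\sigma_{T_*}$ with $H=6n$ and $\varepsilon=1/n$. The required field size is below $Q_{\rm all}(n)$. Thus $d^\sigma(T_*)\le1/n$, and later steps cannot increase the distance. By Lemma~\ref{lem:merges}(i), $T_*\le\tau+3(k_0+\Delta)$ with probability $1-o(1)$.

\emph{Lower bound.}
If $T<\tau$, then $X_T$ is a product of $n^2-2$ elementary transvections, allowing zero coefficients. The set of all such products does not depend on the skeleton and has at most $(n^2q)^{n^2-2}$ elements. Since $|\SL_n(\F_q)|\ge q^{n^2-1}/2$, its uniform measure is at most $2n^{2n^2}/q\le1/n$. So $d^\sigma(T)\ge1-1/n$.

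\emph{The profile.}
Testing the same set, and averaging the upper bound over skeletons, gives
\[
\Pr[\tau>T]-\frac1n\le d(T)\le\Pr[\tau>T-\log^Cn]+o(1).
\]
The event $\tau>T$ is the event $R_T>T-n^2+1$. For $T=n^2+n/2+x\sqrt{n/2}+O(1)$, both sides tend to $1-\Phi(x)$ by Lemma~\ref{lem:merges}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:keys}]
Merging gives the upper bound in~(i). It also shows that the coefficient map factors through a linear map with kernel of dimension $R_T$, which gives the lower bound in~(ii).

Fix the skeleton and put $r=\rk(\sigma_T)$. Choose $r$ entries and $r$ coefficients with a nonzero Jacobian minor. This minor vanishes with probability at most $n^4/q$. Once the other coefficients are fixed, B\'ezout's theorem allows at most $T^r\le n^{2r}$ nonsingular solutions for any prescribed values of the $r$ entries. Hence every $\Sigma\subseteq\SL_n(\F_q)$ with $|\Sigma|\le n^{2r}q^{r-1}$ satisfies
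\[
\Pr[X_T\in\Sigma\mid\sigma]\le\frac{n^4+n^{4r}}q=o(1).
\]
Apply this to the products of $r-1$ elementary transvections, and to the at most $q^{r-1}$ matrices with more than $q^{T-r+1}$ preimages. Theorem~\ref{thm:rank} gives $r\ge\ell_T-\log^{O(1)}n$ with probability $1-o(1)$, and the remaining two bounds follow.
\end{proof}

\end{document}
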